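# Algebraic universality and the limits of exact data smoothing in a strip

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best smoothing function in a piecewise linear strip is known to be a cubic spline with at most two additional knots between consecutive nodes. We prove a converse. Every cubic spline with real algebraic coefficients that lies in a rational strip and satisfies the local sign conditions is the restriction of the solution of a rational problem on a larger interval. The weight matrix of that problem is in general full, but it can be taken arbitrarily close to the identity in the spectral norm. For diagonal weights and $N$ nodes, we construct solutions having a value with Galois group $S_D$, $D=2^{\Omega(N)}$, and solutions that follow a constraint along an interval of positive length $2^{-2^{\Omega(N)}}$. Both bounds are optimal up to the constant in $\Omega$. We also show that, for diagonal weights, deciding the type of a contact is at least as hard as comparing two products of integer powers.

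**KEYWORDS:** algebraic degree, data smoothing, Galois group, smoothing spline, state constraints

## 1 | INTRODUCTION

The classical smoothing spline is found from a linear system, so rational data give a rational solution. Confining the graph to a strip makes the problem nonlinear, since new knots appear where the graph meets the boundary. For interpolation, Dontchev [1] showed that there are at most two such knots in each mesh interval, and Dontchev and Kolmanovsky [2] described their possible configurations.

Dontchev, Kolmanovsky and Tran [3] extended this structure to smoothing with a general weight matrix $Q$ and based a two stage algorithm on it. Its inner loop examines seven cases in each interval. Five are solved by formulas, while the two "touching pair" cases and the outer loop are treated numerically. A small margin is introduced to tell a *touching point* (an isolated contact) from a *subarc* (a contact interval of positive length).

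In this article we determine how far this exact description can be carried for rational data.

- Apart from algebraicity, the local optimality conditions are the only restriction on a piece of a solution. This holds even for $Q$ close to the identity, provided that $Q$ may be full and nodes may be added outside the piece (Theorem 1). In particular, every real algebraic number is a knot of some rational problem.
- With $Q$ equal to the identity except for one diagonal entry, as in the examples of [3], a subarc can be doubly exponentially short (Theorem 2). For such $Q$ the outer loop can also require roots of polynomials of exponential degree, even if all radicals are allowed (Theorem 3).
- For diagonal $Q$, distinguishing a subarc from a touching point is at least as hard as comparing products of integer powers (Theorem 4).
- A single touching pair need not be expressible by radicals (Example 1).

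Earlier work on splines with obstacles is mainly structural or numerical, from Opfer and Oberle [4] to the cutting-plane method of Arai and Kitahara [5]. Tzortzoglou et al. [6] recently gave closed forms for a double integrator with speed and control bounds. We know of no earlier lower bounds on the exact solution of the strip problem.

Galois theory has been used to exclude exact algorithms by Bajaj [7] and De Carufel et al. [8] in geometric optimization, by Bannister et al. [9] in graph drawing, and by Filipović et al. [10] in polynomial approximation. A precedent for Theorem 1 is Bubelis's realization of all real algebraic numbers by Nash equilibria [11]. Repeated squaring is familiar from Khachiyan's example in semidefinite programming [12]. Here it is produced by a sequence of touching points.

## 2 | PROBLEM SETTING

Let $t_1<\dots<t_N$ be *nodes*, $N\ge2$. Let the *walls* $e<d$ be continuous and linear between nodes, and let the data satisfy $e(t_i)<y_i<d(t_i)$. For a symmetric positive definite $Q$, the problem is

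$$
\text{minimize } J(f)=\tfrac12\|f''\|_2^2+\tfrac12a^{T}Qa,\quad a_i=f(t_i)-y_i,\quad\text{subject to } e\le f\le d,\ f\in W^{2,2}[t_1,t_N]. \tag{1}
$$

We call (1) *rational* if $t_i$, $e(t_i)$, $d(t_i)$, $y_i$ and $Q$ are rational. By [3, Section 3 and Theorem 1], the unique solution is a $C^2$ cubic spline with $f''(t_1)=f''(t_N)=0$ and at most two knots in each $(t_i,t_{i+1})$.

Write $[f''']$ for the jump of $f'''$, with $f'''=0$ outside the domain. We call $a_i$ the *residual* and $b_i=-[f'''](t_i)$ the *force* at $t_i$. A $C^2$ cubic spline is *admissible* if $e\le f\le d$ and, away from the nodes, $[f''']>0$ only where $f=e$ and $[f''']<0$ only where $f=d$.

**Lemma 1.** *A $C^2$ cubic spline with $f''(t_1)=f''(t_N)=0$ solves (1) if and only if it is admissible and $(Qa-b)_i$ is positive only when $f(t_i)=e(t_i)$ and negative only when $f(t_i)=d(t_i)$. In particular, admissibility and $Qa=b$ suffice.*

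*Proof.* Integration by parts gives $J'(f)h=\sum_\tau\mu(\tau)h(\tau)$, where $\mu(t_i)=(Qa-b)_i$ and $\mu=[f''']$ elsewhere. Under the stated conditions $J'(f)(\tilde f-f)\ge0$ for every feasible $\tilde f$, and $J$ is convex. If a sign condition fails at $\tau$, a small bump near $\tau$ is a feasible descent direction. ∎

The following upper bounds are the ones against which our constructions are measured.

**Proposition 1.** *For a rational problem, the knots of the solution and the coefficients of its pieces are algebraic of degree $2^{O(N)}$. If each input number has at most $L$ bits, every subarc has length at least $2^{-L2^{O(N)}}$.*

*Proof.* Describe a spline by two ordered interior knots, possibly redundant, and three cubics in each interval. This takes $O(N)$ real variables. Nonnegativity of a cubic on an interval is expressed by a fixed quantifier-free formula. Hence the conditions of Lemma 1 involve $O(N)$ integer polynomials of bounded degree with $O(NL)$-bit coefficients.

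Each number in the statement is defined from these variables by a formula of bounded size. It is therefore the only point of a set defined with $O(N)$ existential quantifiers. Eliminating them [14, Theorem 14.16] gives polynomials of degree $2^{O(N)}$ with coefficients of $L2^{O(N)}$ bits. One of them is nonzero and vanishes at the point. Cauchy's root bound gives the last claim. ∎

## 3 | CHARACTERIZING THE SOLUTIONS OF RATIONAL PROBLEMS

Suppose an admissible spline has residuals and forces in a number field $K\subset\mathbb R$ of degree $k$. We want a *rational symmetric* $Q$ with $Qa=b$. In general none exists. We remove the obstruction by appending splines that round a corner of the lower wall.

For $0<x<1$, take one node at $0$, the walls $e=t_+$ and $d=e+2$, the datum $5/18$, and

$$
f_x(t)=t_++x\Big(1-\frac{|t|}{6x}\Big)_+^3 .
$$

This is a $C^2$ spline. Its third derivative jumps upward at $\pm6x$, where $f_x=e$, so it is admissible. Its residual and force are

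$$
a(x)=x-\tfrac5{18},\qquad b(x)=\tfrac1{18}x^{-2}. \tag{2}
$$

Choose a basis to identify $K$ with $\mathbb Q^k$, and the algebra $K_{\mathbb R}=K\otimes\mathbb R$ with $\mathbb R^k$. Fix a rational $\theta>0$. For $a,b\in K$, regarded as columns, put

$$
\Omega(a,b)=ab^T-ba^T,\qquad \Sigma(a,b)=\theta^2aa^T-(b-a)(b-a)^T .
$$

Write $\Omega(x)$ and $\Sigma(x)$ when $a,b$ are given by (2).

**Lemma 2.** *For every rational antisymmetric $\Omega_0$ and rational symmetric $\Sigma_0$ there are finitely many $x_j\in K\cap(0,1)$ and rational $c_j>0$ with*

$$
\sum c_j\Omega(x_j)=\Omega_0,\qquad \sum c_j\Sigma(x_j)\succeq\Sigma_0 .
$$

*Proof.* Consider the convex cone generated by the rational pairs $(\Omega(x),\Sigma(x))$, $x\in K\cap(0,1)$, and $(0,-hh^T)$, $h\in\mathbb Q^k$. It suffices to show that it contains all pairs of a real antisymmetric and a real symmetric matrix. Indeed, Carathéodory's theorem then represents $(\Omega_0,\Sigma_0)$ by linearly independent generators, so the coefficients are rational.

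Otherwise the cone lies in a closed half-space. Then there are an alternating form $\beta$ and a positive semidefinite form $\sigma$ on $K_{\mathbb R}$, not both zero, such that

$$
\beta(a,b-a)+\sigma(b-a,b-a)\ge\theta^2\sigma(a,a),\qquad a=a(x),\ b=b(x). \tag{3}
$$

Write $K_{\mathbb R}=\mathbb R\times K'$, where the first factor is the given embedding and $K'$ is a product of copies of $\mathbb R$ and $\mathbb C$. Since $K$ is dense in $K_{\mathbb R}$, inequality (3) holds for every invertible $x\in(0,1)\times K'$.

*Step 1: both forms annihilate $1$.* For $x=\frac12+\lambda h$ with $h\in K_{\mathbb R}$ and $\lambda$ small, we have

$$
a=\tfrac29+\lambda h,\qquad b-a=-\tfrac{17}9\lambda h+O(\lambda^2).
$$

At $\lambda=0$, (3) gives $\sigma(1,1)=0$, hence $\sigma(1,\cdot)=0$. Now (3) reads $-\frac{34}{81}\lambda\beta(1,h)+O(\lambda^2)\ge0$, so $\beta(1,\cdot)=0$.

*Step 2: $\sigma=0$.* If $b-a$ is a real multiple of $1$, then (3) gives $\sigma(x,x)=\sigma(a,a)=0$, so $x$ lies in the kernel of $\sigma$.

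The scalar function $\xi^{-2}/18-\xi$ takes the same value at $1/6$ as at the real roots of $3\xi^2+6\xi+1$. It takes the same value at $1/2$ as at the nonreal roots of $9\xi^2+2\xi+1$. Start from $x=1/6$ and replace one coordinate in $K'$ by a root of the first quadratic. Alternatively, start from $x=1/2$ and replace one complex coordinate by a root of the second. All these elements lie in the kernel of $\sigma$, and together with $1$ they span $K_{\mathbb R}$.

*Step 3: $\beta=0$.* By now (3) says $\beta(x,x^{-2})\ge0$. Let $\beta'$ be the restriction of $\beta$ to $\{0\}\times K'$, and let $1'$ be the unit of $K'$. Take $x=\frac12(1,\lambda\zeta)$ with $\zeta$ invertible and $\lambda\ne0$ real. Subtracting multiples of $1$ from both arguments gives

$$
\beta'(\lambda\zeta-1',\ \lambda^{-2}\zeta^{-2}-1')\ge0 .
$$

Letting $\lambda\to\pm\infty$ shows that $\beta'(\cdot,1')=0$. What remains is $\lambda^{-1}\beta'(\zeta,\zeta^{-2})\ge0$, so $\beta'(\zeta,\zeta^{-2})=0$.

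In the coordinates of the algebra $K'\otimes_{\mathbb R}\mathbb C=\mathbb C^{k-1}$, this expression is a Laurent polynomial $\sum\beta_{jl}\zeta_j\zeta_l^{-2}$. It vanishes on an open subset of the real form $K'$, hence identically. Its monomials are distinct, so $\beta'=0$. By Step 1, $\beta=0$, a contradiction. ∎

An *extension* of given nodes, walls and data on $[t_1,t_N]$ will mean a problem (1) on a larger interval that has exactly those nodes, walls and data within $[t_1,t_N]$.

**Theorem 1.** *Fix rational nodes, walls and data on $[t_1,t_N]$, and let $0<\delta<1$. For a function $g$ on this interval the following are equivalent.*

1. *$g$ is the restriction of the solution of a rational extension.*
2. *$g$ is the restriction of the solution of a rational extension with $\|Q-I\|_2\le\delta$.*
3. *$g$ is an admissible cubic spline whose pieces have algebraic coefficients.*

*Proof.* Clearly 2 implies 1. By Lemma 1 and Proposition 1, 1 implies 3. Assume 3, let $K$ be generated by the coefficients of $g$, and take a rational $\theta\in(0,\delta/2]$.

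A *block* consists of finitely many rational nodes with rational data, rational walls on $\mathbb R$, and an admissible spline. We require that $d=e+2$ beyond the extreme nodes and that the spline equals $e$ outside a bounded set. Each $f_x$ defines a block.

Two blocks can be joined as follows. Translate the second far to the right by an integer. Add a linear function to its walls, data and spline so that the facing parts of the two lower walls lie on one line. Pass from one block to the other at a point where both splines lie on that line. This creates no node and changes no residual or force.

We next turn $g$ into a block. Add the nodes $t_N+j$, $j=1,\dots,5$, each with datum $1$. The polynomials $(t-t_N-j)^3$, $j\le4$, form a basis of the cubics. Hence we can continue the last piece of $g$ and add a combination of the $(t-t_N-j)_+^3$, with coefficients in $K$, so that the result vanishes for $t\ge t_N+4$. Put $e=-H$, $d=H$ at the first four new nodes, and $e=0$, $d=2$ from the fifth on. For a large integer $H$ the spline stays in the strip. Do the same on the left.

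Apply Lemma 2 with $\Omega_0=-\sum\Omega(a_i,b_i)$ and $\Sigma_0=-\sum\Sigma(a_i,b_i)$, summed over the nodes of this block. Let $\nu\ge2$ be a common denominator of the $c_j$. Join $\nu$ copies of the block and $\nu c_j$ copies of each $f_{x_j}$, starting with the original block and ending with a copy of it. Cut at the extreme nodes. We obtain an admissible spline $f$ that extends $g$ and is linear near both ends.

Let $A$ and $B$ be the rational matrices whose rows are the coordinates of its residuals and forces, and put $C=B-A$. By construction,

$$
A^TC=C^TA,\qquad C^TC\preceq\theta^2A^TA .
$$

We finish with a symmetric multisecant update, as in [15]. Let $A^+$ be the Moore–Penrose inverse, which is rational, and set

$$
E=CA^+,\qquad Q=I+E+E^T(I-AA^+).
$$

The matrix $E^TAA^+=(A^+)^TC^TAA^+$ is symmetric, so $Q$ is symmetric. Since $\ker A\subset\ker C$, we have $EA=C$, and thus $QA=B$. Also $\|Eu\|\le\theta\|AA^+u\|\le\theta\|u\|$. Hence $\|Q-I\|_2\le2\theta\le\delta$, and $Q$ is positive definite. Finally, $QA=B$ means $Qa=b$, so $f$ is optimal by Lemma 1. ∎

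For example, let $\alpha\in(0,1)$ be algebraic. The spline $(t-\alpha)^2+(t-\alpha)_+^3$ is admissible for the nodes $0,1$ and the walls $e=0$, $d=2$. Translating by integers, we find that **every real algebraic number is a knot of the solution of a rational problem**, and every irrational one occurs as a touching point.

## 4 | REDUCTION TO A SQUARING RECURSION

From now on $Q$ is diagonal. Let $\mathcal S_n$ be the strip with the $N=n+4$ nodes $12i$, $-1\le i\le n+2$, and the walls

$$
e(t)=\sum_{i=1}^n(t-12i)_+,\qquad d=e+2 .
$$

The two extreme nodes carry the datum $e+\frac{81}{64}$ and their neighbors the datum $e+\frac1{576}$. These four nodes have weight $1$. For $1\le i\le n$, node $12i$ has weight $w_i$ and datum $e+v_i$.

A *cell* at $12i$ is a piece of spline that is tangent to $e$ at $12i-6s$ and $12i+6r$. Its second derivative is piecewise linear, with values $p/6$, $M/6$, $q/6$ at the left end, the node and the right end. Let $\eta$ be its height above $e$ at the node, and $F/18$ its force. Integrating twice shows that the cell is $C^2$, with this height and force, when

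$$
\eta=s^2(M+2p)=r^2(M+2q),\qquad s(M+p)+r(M+q)=2,\qquad 2F=\frac{M-p}{s}+\frac{M-q}{r}. \tag{4}
$$

**Lemma 3.** *Let $\kappa_0=\kappa_n=0$ and $0\le\kappa_i<\frac12$. For $1\le i\le n$, let $\eta_i,M_i,s_i,r_i\in(\frac12,\frac32)$ and $F_i$ satisfy (4) with $(p,q)=(\kappa_{i-1},\kappa_i)$. Suppose that*

$$
F_i=18w_i(\eta_i-v_i)\qquad(1\le i\le n), \tag{5}
$$

$$
\gamma_i:=2-r_i-s_{i+1}\ge0,\qquad\kappa_i\gamma_i=0\qquad(1\le i<n). \tag{6}
$$

*Then the solution on $\mathcal S_n$ has $f(12i)=e(12i)+\eta_i$. For $1\le i<n$, its contact set in $(12i,12i+12)$ is an interval of length $6\gamma_i$ on the lower wall.*

*Proof.* Put $f=e$ between the cells and on $[2,12-6s_1]$. On $[-12,2]$, let $f''$ be piecewise linear with values $0,\frac1{48},0$ at $-12,0,2$. Then $f(-12)=\frac{91}{72}$ and $f(0)=\frac1{72}$. The forces there are $-\frac1{576}$ and $\frac7{576}$, which equal the residuals. At the right end use the mirror image of this piece for $f-e$.

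By (6), $f$ is $C^2$. On each mesh interval $f-e$ is convex, and it lies between $0$ and $\frac32$. Since $M_i>\max(\kappa_{i-1},\kappa_i)$, all jumps of $f'''$ away from the nodes are positive, and they occur on the lower wall. By (5), $Qa=b$, so Lemma 1 applies. ∎

We now solve (4) near $(\eta,p,q)=(1,0,0)$. Put

$$
\phi(M,p)=\frac{M+p}{\sqrt{M+2p}}=M^{1/2}\Big(1+\frac{p^2}{2M^2}+O(p^3)\Big),
$$

$$
\psi(M,p)=(M-p)\sqrt{M+2p}=M^{3/2}\Big(1-\frac{3p^2}{2M^2}+O(p^3)\Big).
$$

Eliminating $s$ and $r$ leaves $\sqrt\eta\,(\phi(M,p)+\phi(M,q))=2$ and $2F\sqrt\eta=\psi(M,p)+\psi(M,q)$. By the implicit function theorem, $M,F,r,s$ are analytic in $(\eta,p,q)$, and $s(\eta,p,q)=r(\eta,q,p)$. Up to terms of order three in $(p,q)$,

$$
M=\eta^{-1}-\tfrac12\eta(p^2+q^2),\qquad F=\eta^{-2}-\tfrac32(p^2+q^2),\qquad r=\eta-\eta^2q+\tfrac14\eta^3p^2+\tfrac74\eta^3q^2. \tag{7}
$$

Moreover, $\phi$ and $\psi$ have no term linear in $p$. Hence $\partial_pF=\partial_pr=0$ at $p=0$, *for all* $\eta$ and $q$. This is the source of the squaring.

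Say that a node has *type* $(w,c)$ if its weight is $w$ and $v=c-1/(18wc^2)$. We take $w\in[\frac19,1]$ and $c$ near $1$. Then (5) determines $\eta$ as an analytic function of $(p,q)$, with $\eta=c$ at the origin and $\partial_p\eta=0$ at $p=0$. For $c=1$, (7) gives $\eta=1-\frac{3(p^2+q^2)}{4(9w+1)}$ to second order. Substituting, we get $r=R(p,q)$ and $s=R(q,p)$, where

$$
R(p,q)=c-qU(q)+p^2V(p,q),\qquad\text{and for } c=1,\quad U(0)=1,\quad V(0,0)=\frac{9w-2}{4(9w+1)}. \tag{8}
$$

Here $U$ and $V$ are analytic, also in $(w,c)$. The value $V(0,0)$ is $\frac7{40}$, $\frac18$, $-\frac18$ for $w=1$, $\frac59$, $\frac19$, respectively. The gaps in (6) become

$$
\gamma_i=2-c_i-c_{i+1}+\kappa_i\big(U_i(\kappa_i)+U_{i+1}(\kappa_i)\big)-\kappa_{i-1}^2V_i(\kappa_{i-1},\kappa_i)-\kappa_{i+1}^2V_{i+1}(\kappa_{i+1},\kappa_i). \tag{9}
$$

Define $T_i(\kappa)=\max\{0,\kappa_i-\gamma_i/2\}$. The derivatives of $\kappa_i-\gamma_i/2$ with respect to $\kappa$ vanish when $\kappa=0$ and $c_i=c_{i+1}=1$. By compactness there is a rational $\varepsilon\in(0,2^{-6}]$, independent of $n$, such that the following hold for $w_i\in[\frac19,1]$, $c_i\in[1,1+\varepsilon]$ and $\kappa_i\in[0,2\varepsilon]$:

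- the cell variables lie in the ranges required by Lemma 3;
- $U\ge\frac34$ and $|V|\le\frac14$, with $V>0$ for $w=1$ and $V<0$ for $w=\frac19$;
- each $T_i$ is $\frac12$-Lipschitz in $(\kappa_{i-1},\kappa_i,\kappa_{i+1})$ for the maximum norm.

Since $\|T(0)\|_\infty\le\varepsilon$, the map $T$ is a contraction of $[0,2\varepsilon]^{n-1}$. Its unique fixed point satisfies (6), and so describes the solution.

**Lemma 4.** *Let $n\ge2$, $c_1=1+\varepsilon$, and $c_i=1$ for $i\ge2$. Then the fixed point has $\kappa_1>0$ and $\kappa_i\le\kappa_{i-1}^2$ for $i\ge2$. In particular $\kappa_i\le2^{-5\cdot2^{i-1}}$. If $2\le i<n$ and $\kappa_{i-1}>0$, then, with $V_i=V_i(\kappa_{i-1},\kappa_i)$:*

- *$V_i>0$ implies $\kappa_i>0$;*
- *$V_i<0$ implies $\kappa_i=0$ and $\gamma_i=\kappa_{i-1}^2|V_i|$.*

*Proof.* We use downward induction from $\kappa_n=0$. If $i\ge2$ and $\kappa_i>0$, then $\gamma_i=0$. Together with $\kappa_{i+1}\le\kappa_i^2$, (9) gives $\frac54\kappa_i\le\kappa_{i-1}^2V_i$. This proves the inequality and excludes $V_i<0$.

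If $\kappa_i=0$, then $\kappa_{i+1}=0$. So $\gamma_i=-\varepsilon$ for $i=1$, and $\gamma_i=-\kappa_{i-1}^2V_i$ otherwise. Since $\gamma_i\ge0$, the remaining claims follow. ∎

## 5 | LOWER BOUNDS FOR DIAGONAL WEIGHTS AND AN EXAMPLE

**Theorem 2.** *For each $n\ge3$ there is a rational problem on $\mathcal S_n$ whose solution has a subarc of positive length at most $2^{-2^n}$. Its matrix $Q$ is the identity except for one diagonal entry $\frac19$, and the $v_i$ come from a fixed finite set.*

*Proof.* In Lemma 4 take $w_{n-1}=\frac19$ and all other weights equal to $1$. Then $\kappa_{n-2}>0=\kappa_{n-1}$, and

$$
0<6\gamma_{n-1}\le\tfrac32\kappa_{n-2}^2\le\tfrac32\,2^{-5\cdot2^{n-2}}\le2^{-2^n}.\qquad∎
$$

The squaring also forces two algebraic curves to have exponentially high contact. We convert this into a lower bound on degrees.

**Theorem 3.** *For each $n\ge2$ there is a rational problem on $\mathcal S_n$ or $\mathcal S_{n+1}$, with $Q$ the identity except for one diagonal entry, such that $f(12)$ has degree $D\ge2^{n/2}$ and Galois group $S_D$ over $\mathbb Q$.*

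*Proof.* Give nodes $2,\dots,n$ the type $(1,1)$. At node $1$, postpone (5) and prescribe $\eta_1=1+x$. The equations $\gamma_1=\dots=\gamma_{n-1}=0$ have Jacobian $2I$ with respect to $\kappa$ at $x=0$, $\kappa=0$. They therefore define convergent power series $\kappa_i(x)$. By (7), and by downward induction in (9),

$$
\kappa_1=\tfrac12x+O(x^2),\qquad \kappa_i=\tfrac7{80}\kappa_{i-1}^2(1+O(x))\quad(2\le i<n).
$$

Thus $\kappa_i$ has order $2^{i-1}$ and is positive for small $x>0$. Put

$$
\Phi_n(x)=F(1+x,0,\kappa_1(x))=1-2x+O(x^2).
$$

After denominators are cleared, the equations used form a square polynomial system over $\mathbb Q$. The eliminations above show that it is nonsingular at its rational solution for $x=0$. Hence $\Phi_n$ has rational coefficients and is algebraic over $\mathbb Q(x)$.

The complex polynomials vanishing on $(x,\Phi_n(x))$ form a principal prime ideal defined by rational linear conditions. This ideal has a generator $P_n\in\mathbb Q[X,Y]$, irreducible over $\mathbb C$. Let $D_n$ be its total degree.

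*Step 1: $\Phi_{n+1}-\Phi_n$ is nonzero and has order at least $2^n$.* In the longer chain, $\kappa_n$ enters the first $n-1$ equations only through a multiple of $\kappa_n^2=O(x^{2^n})$. Since the Jacobian is invertible, $\kappa_1,\dots,\kappa_{n-1}$ agree in the two chains modulo $x^{2^n}$.

Suppose that $\Phi_{n+1}=\Phi_n$, and fix a small $x>0$. By (7), $F(1+x,0,q)$ is strictly decreasing for small $q\ge0$, so the two values of $\kappa_1$ agree. By (8), $R(p,q)$ is strictly increasing for small $p\ge0$, so $\gamma_i=0$ determines $\kappa_{i+1}$ from $\kappa_{i-1}$ and $\kappa_i$. Hence the two values of $\kappa_n$ agree. But one is zero and the other is positive.

*Step 2: $D_nD_{n+1}\ge2^n$.* If $P_n$ and $P_{n+1}$ are not proportional, let $G=P_n$. Otherwise let $G=\partial_YP_n$. In both cases $G$ is coprime to $P_{n+1}$, and $G(x,\Phi_{n+1}(x))$ has order at least $2^n$. In the second case this follows on dividing $P_n(x,\Phi_{n+1})-P_n(x,\Phi_n)=0$ by $\Phi_{n+1}-\Phi_n$. Bézout's theorem gives the claim.

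Choose the chain with the larger degree $D\ge2^{n/2}$, and write $P$ and $\Phi$ for its polynomial and series.

*Step 3: choice of the first weight and datum.* Equation (5) at node $1$ is $\Phi(x)=\lambda x+\mu$, where $\lambda=18w_1$ and $\mu=\lambda(1-v_1)$. On the open set of $(\lambda,\mu)$ close to $(18,1)$ with $\mu<1$, it has a small root $x>0$. Then $0<v_1<2$, and Lemma 3 gives $f(12)=1+x$.

The uniform position lemma [16, Chapter III, §1] states that the intersections of an irreducible complex plane curve with a general line have full symmetric monodromy. So $P(X,\lambda X+\mu)$ has Galois group $S_D$ over $\mathbb C(\lambda,\mu)$, and hence over $\mathbb Q(\lambda,\mu)$. By Hilbert's irreducibility theorem [17, Chapter 9], the rational specializations that preserve the degree and the group are dense in $\mathbb R^2$. Choose one in the open set above. Since $x$ is a root of the specialized polynomial, the theorem follows. ∎

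*Remark 1.* Let $D\ge5$. Then $f(12)$ cannot be obtained from the data by arithmetic operations, arbitrary radicals, and roots of polynomials of degree less than $D$. The Galois closure of such a tower has only composition factors that are cyclic or of order at most $(D-1)!$, and $A_D$ is neither.

The inner problem of [3] prescribes $f$ and $f'$ at the ends of one interval. It has a semialgebraic description of fixed size, so its solution has bounded degree over its data. For large $n$, therefore, no finite sequence of arithmetic operations, radicals and *exact* inner solves produces the solution. The proof does not bound the bit length of $w_1$ and $v_1$.

Next we consider the problem of comparing two products $\Pi$ and $\Pi'$ of the form $\prod_j u_j^{k_j}$, where the positive integers $u_j$ and $k_j$ are given in binary. Etessami, Stewart and Yannakakis [13] observe that equality can be tested in polynomial time. For the comparison they obtain polynomial time assuming the Lang–Waldschmidt conjecture or Baker's refinement of the $abc$ conjecture. We know of no unconditional polynomial algorithm.

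**Theorem 4.** *Given such products with $\Pi\ne\Pi'$, one can construct in polynomial time a rational problem on a strip $\mathcal S_{2n}$, with diagonal weights in $[\frac19,1]$, whose middle interval contains a subarc if $\Pi>\Pi'$ and a single touching point if $\Pi<\Pi'$.*

*Proof.* Expand the exponents in binary to write $\Pi=\prod_{l=1}^hG_l^{2^{h-l}}$, and likewise $\Pi'$ with integers $G'_l$ and the same $h$. These integers have polynomial length. Let $\bar G$ be the maximum of $2$ and all $G_l,G_l'$. With a large absolute constant $C_0$, put

$$
m=h+\lceil\log_2\log_2\bar G\rceil+C_0,\qquad n=m+h+1,\qquad\omega=2^{-2^m}.
$$

Form a chain as in Lemma 4 with $w_1=\dots=w_m=1$, $w_n=\frac59$, and

$$
w_{m+l}=\frac{4G_l+1}{9(2G_l-1)},\qquad\text{so that}\quad V_{m+l}(0,0)=\frac1{8G_l}.
$$

Form a primed chain in the same way from the $G_l'$, but with $w'_n=\frac19$.

By Lemma 4, $\kappa_{m-1}$ and $\kappa'_{m-1}$ lie in $(0,\omega]$. The maps $T_1,\dots,T_{m-1}$ are the same for both chains. Their Lipschitz bound gives

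$$
\max_{i<m}|\kappa_i-\kappa_i'|\le|\kappa_m-\kappa_m'|\le\max(\kappa_{m-1},\kappa_{m-1}')^2 .
$$

Hence $\log(\kappa_{m-1}/\kappa'_{m-1})=O(\omega)$.

For $i\ge m$ we have $V_i(\kappa_{i-1},\kappa_i)=V_i(0,0)(1+O(\bar G\omega))$, with an absolute implied constant. So for $m\le i<n$, Lemma 4 and (9) give, in both chains,

$$
\kappa_i=\tfrac12V_i(0,0)\,\kappa_{i-1}^2\,(1+O(\bar G\omega))>0 .
$$

Also $r_n-1=\kappa_{n-1}^2V_n(\kappa_{n-1},0)>0$, and similarly $r_n'-1<0$. Taking logarithms and iterating,

$$
\log\frac{r_n-1}{1-r_n'}=2\log\frac{\Pi'}{\Pi}+O(2^h\bar G\omega).
$$

The distinct integers $\Pi,\Pi'$ are at most $\bar G^{2^h}$, so $|\log(\Pi'/\Pi)|\ge\bar G^{-2^h}$. Since $\omega\le\bar G^{-2^{h+C_0}}$, the error does not affect the sign. Thus $2-r_n-r_n'$ has the sign of $\Pi-\Pi'$.

On $\mathcal S_{2n}$, use the types of the first chain followed by those of the primed chain in reverse order. Concatenate the two fixed points with $\kappa_n=0$. The middle gap is then $2-r_n-r_n'$.

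If this gap is positive, the concatenation is the fixed point for $\mathcal S_{2n}$, and there is a subarc. If it is negative, the fixed point for $\mathcal S_{2n}$ cannot have $\kappa_n=0$, because by uniqueness its halves would be the two fixed points above. So $\kappa_n>0$ and $\gamma_n=0$, which is a touching point. ∎

We close with the inner loop, showing that the numerical treatment of touching pairs in [3] cannot be replaced by a formula in radicals.

**Example 1.** Minimize $\|f''\|_2$ on $[0,1]$ subject to $0\le f\le1$ and

$$
f(0)=\tfrac14,\qquad f'(0)=-6,\qquad f(1)=\tfrac34,\qquad f'(1)=-12 .
$$

For $x\in[1,2]$, let $r<\frac18$ and $s<\frac1{16}$ be the positive roots of $x^2r^2+2r=\frac14$ and $x^2s^2+4s=\frac14$. By continuity, $r+s+1/x=1$ for some $x\in(1,2)$. Define $\alpha,\alpha'$ by $\alpha r^3=\frac14-3x^2r^2$ and $\alpha's^3=\frac14-3x^2s^2$, and put

$$
f(t)=\begin{cases}3x^2(r-t)^2+\alpha(r-t)^3,&0\le t\le r,\\ 3x^2(t-r)^2-2x^3(t-r)^3,&r\le t\le1-s,\\ 1-3x^2(t-1+s)^2-\alpha'(t-1+s)^3,&1-s\le t\le1.\end{cases}
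$$

This $C^2$ spline meets the boundary conditions. Since $xr,xs<\frac14$, we have $\alpha,\alpha'>2x^3$. So the pieces are monotone and stay in the strip, and $f'''$ jumps up at $r$ and down at $1-s$. The calculation in Lemma 1 shows that $f$ is optimal.

Let $u=x^2r+1$ and $v=x^2s+2$. Then $u^2=1+x^2/4$, $v^2-u^2=3$, and $u+v=\ell:=x^2-x+3$. Hence $(\ell^2-3)^2=\ell^2(4+x^2)$. Dividing by $x$ gives

$$
x^7-4x^6+17x^5-38x^4+74x^3-94x^2+83x-48=0 .
$$

The factorizations of this polynomial into irreducibles are

$$
x(x^3+x^2+1)^2\pmod2,\qquad (x^2+2)(x^5+x^4+4x+1)\pmod5 .
$$

The second allows only a splitting into degrees $2$ and $5$ over $\mathbb Q$, and the first excludes it. So the polynomial is irreducible. By Dedekind's theorem its Galois group contains an element of cycle type $(2,5)$, and hence a transposition. A transitive group of prime degree containing a transposition is symmetric. The distance $1/x$ between the two touching points therefore has Galois group $S_7$.

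## 6 | CONCLUSIONS

The pieces of solutions of rational smoothing problems in a strip are exactly the admissible cubic splines with algebraic coefficients. This remains true when the weight matrix, allowed to be full, is required to be close to the identity. For diagonal weights, consecutive touching points can square the curvature. As a result, the largest algebraic degree with $N$ nodes is $2^{\Theta(N)}$, and the shortest subarc for inputs of polynomial bit length is $2^{-2^{\Theta(N)}}$.

These results concern exact solutions and exact identification of the contacts, and they do not limit numerical approximation. Whether every real algebraic number is a knot of a rational problem with diagonal weights remains open.

## REFERENCES

1. Dontchev AL. Best interpolation in a strip. *J Approx Theory*. 1993;73(3):334-342.
2. Dontchev AL, Kolmanovsky IV. Best interpolation in a strip II: reduction to unconstrained convex optimization. *Comput Optim Appl*. 1996;5(3):233-251.
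3. Dontchev AL, Kolmanovsky IV, Tran TB. Constrained data smoothing via optimal control. *Optim Control Appl Meth*. 2022;43(4):1257-1269.
4. Opfer G, Oberle HJ. The derivation of cubic splines with obstacles by methods of optimization and optimal control. *Numer Math*. 1988;52:17-31.
5. Arai H, Kitahara D. One-dimensional nonnegative spline smoothing via convex semi-infinite programming with a cutting-plane method. arXiv:2605.03711; 2026.
6. Tzortzoglou FN, Beaver LE, Malikopoulos AA. Closed-form characterization of constrained double-integrator optimal control. arXiv:2604.13007; 2026.
7. Bajaj C. The algebraic degree of geometric optimization problems. *Discrete Comput Geom*. 1988;3:177-191.
8. De Carufel JL, Grimm C, Maheshwari A, Owen M, Smid M. A note on the unsolvability of the weighted region shortest path problem. *Comput Geom*. 2014;47(7):724-727.
9. Bannister MJ, Devanny WE, Eppstein D, Goodrich MT. The Galois complexity of graph drawing. *J Graph Algorithms Appl*. 2015;19(2):619-656.
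10. Filipović F, Géraud-Stewart R, Naccache D, Veličković A. On the algebraic complexity of optimal polynomial approximation constants. arXiv:2607.22664; 2026.
11. Bubelis V. On equilibria in finite games. *Int J Game Theory*. 1979;8:65-79.
12. Pataki G, Touzov A. How do exponential size solutions arise in semidefinite programming? *SIAM J Optim*. 2024;34(1):977-1005.
13. Etessami K, Stewart A, Yannakakis M. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. *ACM Trans Comput Theory*. 2014;6(2):9.
14. Basu S, Pollack R, Roy MF. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer; 2006.
15. Schnabel RB. Quasi-Newton methods using multiple secant equations. Report CU-CS-247-83, University of Colorado; 1983.
16. Arbarello E, Cornalba M, Griffiths PA, Harris J. *Geometry of Algebraic Curves, Volume I*. Springer; 1985.
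17. Lang S. *Fundamentals of Diophantine Geometry*. Springer; 1983.
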